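# Entropy of the absolute convex hull of tensors of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a matrix $\Psi$ with unit columns $\psi_1,\dots,\psi_r$, no two of them orthogonal, and of rank at least 2. Let $\mathcal F$ be the absolute convex hull of the columns of $\Psi^{\otimes d}$. We show that, for all $d\ge1$ and all $\epsilon\le1/2$, the $\epsilon$-entropy of $\mathcal F$ is of exact order
$$\max_\nu\ \log\det\Big(I+\frac d{\epsilon^2}\Big(\sum_j\nu_j\psi_j\psi_j^T\Big)^{\otimes d}\Big).$$
The maximum is over probability vectors $\nu\in\mathbb R^r$, and the constants depend on $\Psi$ only. We evaluate this expression in terms of optimal designs for $\Psi$. For columns of unequal length the result holds at sufficiently small exponential scales. As an application we obtain the minimax risk of tensor denoising, with constants independent of the order of the tensor.

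*Keywords:* absolute convex hull, entropy, linear approximation, minimax risk, optimal design, tensor.

## 1. Introduction

Fix $\Psi=(\psi_1,\dots,\psi_r)\in\mathbb R^{m\times r}$. For $d\in\mathbb N$ put
$$X:=\Psi^{\otimes d},\qquad \mathcal F:=\mathrm{absconv}(X)=\{X\beta:\ \|\beta\|_1\le1\}\subset\mathbb R^{m^d}.$$
Van de Geer [15] bounds the entropy $\mathcal H(\epsilon,\mathcal F)$ for fixed $d$ and finds that $d$ affects only the constant and the log-terms. A factor $\log^{d-1}(1/\epsilon)$ is no longer minor, however, when $d$ is comparable to $\log(1/\epsilon)$. This is the usual situation for a table with many factors and few levels per factor. We therefore ask: *for a given $\Psi$, what is the entropy of $\mathcal F$, up to constants that depend on neither $\epsilon$ nor $d$?*

For unit columns of which no two are orthogonal, our answer is
$$\mathcal H(\epsilon,\mathcal F)\asymp\max_\nu\log\det\Big(I+\frac d{\epsilon^2}\Sigma(\nu)^{\otimes d}\Big),\qquad \Sigma(\nu):=\sum_{j=1}^r\nu_j\psi_j\psi_j^T. \tag{1}$$
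The optimization involves only $r$ variables, whatever the value of $d$.

There are typically three regimes. For large $\epsilon$, Maurey's bound $d/\epsilon^2$ is attained. For very small $\epsilon$, the dimension $m^d$ governs the entropy. In between, each $\alpha\in(0,1)$ has its own exponential scale, at which
$$\mathcal H(\epsilon,\mathcal F)\asymp d^{\alpha-1/2}\,\big(\max_\nu\operatorname{tr}\Sigma(\nu)^\alpha\big)^d\,\epsilon^{-2\alpha}.$$

**Example 1.** Let $\psi_j=m^{-1/2}\,\mathrm 1\{\cdot\ge j\}\in\mathbb R^m$ for $j=1,\dots,m$. Up to scaling, $\mathcal F$ consists of the arrays whose mixed first differences, boundary terms included, have $\ell_1$-norm at most 1. Discrete truncated powers give higher order Vitali variation. For these matrices we obtain (1) for all $\epsilon\le \min\{1/2,e^{-ad}\}$, with any fixed $a>0$ (Remark 4.3).

**Example 2.** Let $\psi_\pm=(\sqrt{1-b},\pm\sqrt b)^T$ with $0<b<1/2$. Up to rotation and scaling, $\mathcal F$ is the class of signed mixtures of product Bernoulli distributions with two symmetric success probabilities. Suppose $l/d=b^\alpha/(b^\alpha+(1-b)^\alpha)$, with $\alpha$ in a compact subset of $(0,1)$. By Corollary 4.2, the entropy at $\epsilon^2=b^l(1-b)^{d-l}$ is of order $d^\alpha\binom dl$.

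For fixed $d$, the entropy of $d$-variate distribution functions was bounded in [4]. Its exact order now follows from the solution of the small ball problem for the Brownian sheet by Bilyk, Neumayer and Ullrich [3]; see also Wengiel [16], and Malykhin and Temlyakov [10] for higher smoothness. The constants in these results depend on $d$.

Dependence on $d$ has been studied for tensor powers of operators between Hilbert spaces [9], where singular values simply multiply. For convex hulls, the closest work we know is by Aubrun and Szarek [2]. They show that the Löwner ellipsoid tensorizes, which corresponds to our endpoint $\alpha=0$. Their argument gives the volume radius of $\mathcal F$ up to a factor $\sqrt d$. Exponential growth rates of operator norms of tensor powers are found in [1]. We know of no earlier determination of the entropy of $\mathcal F$ for growing $d$.

Our upper bound follows the scheme of [15]: approximate by a linear space, apply Maurey's lemma to the remainder, and add up local entropies as in [17]. The new step is the choice of the space. We take it from an optimal design in the sense of Kiefer [8]. It resembles the typical subspaces of quantum source coding [13, 7].

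The main work is in the lower bound, which must produce the factor $d$ in (1). This factor is the logarithm of the number of columns, familiar from the inequalities of Carl and Pajor [6], whose sharpness is usually shown with random vectors. We show that suitable projections of the deterministic columns of $X$ are numerous and incoherent enough to play the same role.

### 1.1. Organization of the paper

Section 2 fixes notation and assumptions. Section 3 introduces the designs and the approximating spaces. The main result is Theorem 4.1, and Section 5 applies it to denoising. Section 6 discusses the scope of the results. All proofs are in Sections 7–9.

## 2. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $[1:r]$ for $\{1,\dots,r\}$. A *design* is a probability vector $\nu$ on $[1:r]$. Bold indices denote products. For instance, if $\mathbf j\in[1:r]^d$, then $x_{\mathbf j}=\psi_{j_1}\otimes\dots\otimes\psi_{j_d}$ and $\nu_{\mathbf j}=\nu_{j_1}\cdots\nu_{j_d}$.

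We may assume that the columns of $\Psi$ span $\mathbb R^m$, that no two are parallel, and that $\max_j\|\psi_j\|=1$. The actual assumption, in force throughout, is
$$m\ge2,\qquad \langle\psi_j,\psi_{j'}\rangle\ne0\quad\text{for all }j,j'. \tag{2}$$
We treat two cases together.

* **Case (a):** all columns have length 1. We put $\bar\alpha:=1$.
* **Case (b):** the lengths are arbitrary. We fix any $\bar\alpha\in(0,1)$.

Constants $c,C,\dots$ are positive and depend only on $\Psi$ and $\bar\alpha$. The relation $\asymp$ means equality up to such constants.

Call $\Psi$ *isotropic* if $\Sigma(\nu)=I/m$ for some design. Put $s:=0$ if $\Psi$ is isotropic and $s:=\sqrt d$ otherwise.

The entropy $\mathcal H(\epsilon,T)$ is the logarithm of the least number of closed $\epsilon$-balls covering $T$. As in [15], let
$$\mathcal H^{\rm loc}(\epsilon,\mathcal F):=\sup_{f_0\in\mathcal F}\mathcal H\big(\epsilon/4,\{f\in\mathcal F:\|f-f_0\|\le\epsilon\}\big),\qquad \delta(\mathcal V,X):=\max_{\mathbf j}\|x_{\mathbf j}^{\mathcal V^\perp}\|,$$
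where $\mathcal V$ is a linear space and the superscript denotes orthogonal projection. Since $\mathcal F$ is convex, the local entropy is non-increasing in $\epsilon$. Also, the centres of a covering may be taken in $\mathcal F$, so that
$$\mathcal H(\epsilon/4,\mathcal F)\le\mathcal H(\epsilon,\mathcal F)+\mathcal H^{\rm loc}(\epsilon,\mathcal F). \tag{3}$$

We use two classical results.

*Maurey's lemma* [5]. The absolute convex hull of $p$ vectors of length at most $\delta$ has $\epsilon$-entropy at most $2\delta^2\epsilon^{-2}\log(2p)$.

*The Kolmogorov–Rogozin inequality* [12]. Consider a sum of independent real random variables. Suppose at least $h$ of them give mass at most $1-\eta$ to every interval of length $g$. Then the sum gives mass at most $C/\sqrt{\eta h}$ to every such interval, with $C$ universal.

## 3. Optimal designs and $\epsilon$-approximations for tensors

**Definition 3.1.** Let
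$$Z_\alpha:=\max_\nu\operatorname{tr}\Sigma(\nu)^\alpha\quad(0<\alpha\le1),\qquad Z_0:=m.$$
For $0<\alpha<1$, a design is *$\alpha$-optimal* if it attains this maximum. It is $0$-optimal if it maximizes $\det\Sigma(\nu)$. In case (a), it is $1$-optimal if it maximizes $-\operatorname{tr}\Sigma(\nu)\log\Sigma(\nu)$.

For $\alpha\in[0,\bar\alpha]$ and an $\alpha$-optimal design $\nu$, write $\Sigma_\alpha:=\Sigma(\nu)$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $e_1,\dots,e_m$. Define
$$\pi_l:=\frac{\lambda_l^\alpha}{Z_\alpha},\qquad u_j:=Z_\alpha^{-1/2}\Sigma_\alpha^{(\alpha-1)/2}\psi_j,$$
$$R_\alpha:=-\sum_l\pi_l\log\lambda_l,\qquad S_\alpha:=-\sum_l\pi_l\log\pi_l=\log Z_\alpha+\alpha R_\alpha .$$

**Lemma 3.2.** *The following hold for $\alpha\in[0,\bar\alpha]$.*

1. *The matrix $\Sigma_\alpha$ is unique, positive definite and continuous in $\alpha$. It is a multiple of $I$ if and only if $\Psi$ is isotropic.*
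2. *We have $\|u_j\|\le1$, with equality when $\nu_j>0$.*
3. *There is a constant $\gamma\in(0,1]$ such that $-\sum_j\nu_j\log\nu_j\ge S_\alpha+3\gamma\alpha^2$ for $\alpha>0$.*
4. *For all $\beta\in[0,1]$,*
$$d\log Z_\beta\ge d\log Z_\alpha-d(\beta-\alpha)R_\alpha+cs^2(\beta-\alpha)^2.$$

Part 2 is Kiefer's equivalence theorem [8]. Part 3 says that the effective number of columns under $\nu^{\otimes d}$ exceeds the effective dimension $e^{dS_\alpha}$ by an exponential factor.

**Theorem 3.3.** *For all $d\in\mathbb N$, $\alpha\in(0,\bar\alpha]$ and $\tau>0$ there is a linear space $\mathcal V\subset\mathbb R^{m^d}$ with*
$$\dim\mathcal V\le C\,\frac{Z_\alpha^d\,\tau^{-\alpha}}{1+\alpha s},\qquad \delta^2(\mathcal V,X)\le C\,\frac{Z_\alpha^d\,\tau^{1-\alpha}}{1+(1-\alpha)s}.$$

## 4. Entropy of tensors of arbitrary order

Put
$$w_\alpha:=\frac1{1+\alpha(1-\alpha)s},\qquad G_\alpha(\epsilon):=w_\alpha Z_\alpha^d\Big(\frac d{\epsilon^2}\Big)^\alpha,$$
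$$D(\epsilon):=\max_\nu\log\det\Big(I+\frac d{\epsilon^2}\Sigma(\nu)^{\otimes d}\Big),\qquad A(\epsilon):=\min_{\mathcal V}\Big\{\dim\mathcal V+\frac d{\epsilon^2}\delta^2(\mathcal V,X)\Big\}.$$
Call $\epsilon$ *admissible* if $0<\epsilon\le1/2$ and, in case (b), also $\epsilon^2\le e^{-dR_{\bar\alpha}}$.

**Theorem 4.1.** *Assume (2). For all $d\in\mathbb N$ and all admissible $\epsilon$,*
$$\mathcal H(\epsilon,\mathcal F)\asymp D(\epsilon)\asymp\inf_{0<\alpha\le1}\frac{G_\alpha(\epsilon)}{\alpha},$$
$$\mathcal H^{\rm loc}(\epsilon,\mathcal F)\asymp A(\epsilon)\asymp\inf_{0<\alpha\le1}G_\alpha(\epsilon).$$

The second line shows that bounding the local entropy through linear approximation loses only a constant factor.

For isotropic $\Psi$, the entropy is of order $m^d\log(1+dm^{-d}\epsilon^{-2})$. Otherwise $R_\alpha$ is strictly decreasing in $\alpha$, by Lemma 3.2(4), and we get the three regimes of the introduction.

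**Corollary 4.2.** *Suppose $\Psi$ is not isotropic and $\epsilon$ is admissible.*

1. *In case (a), if $\epsilon^2\ge de^{-dR_1}$, then $\mathcal H(\epsilon,\mathcal F)\asymp d/\epsilon^2$.*
2. *If $\epsilon^2=e^{-dR_\alpha}$ with $\alpha\le\bar\alpha$, then*
$$\mathcal H(\epsilon,\mathcal F)\asymp d^{\alpha-1/2}Z_\alpha^d\,\epsilon^{-2\alpha}=d^{\alpha-1/2}e^{dS_\alpha},$$
*uniformly for $\alpha$ in a compact subset of $(0,1)$.*
3. *If $\epsilon^2\le de^{-dR_0}$, then $\mathcal H(\epsilon,\mathcal F)\asymp m^d\big(\sqrt d+\log(de^{-dR_0}/\epsilon^2)\big)$.*

**Remark 4.3.** Suppose exactly one column $\psi$ has length 1, as in Example 1. Since $Z_\alpha\ge1$, every limit point of $\Sigma_\alpha$ as $\alpha\uparrow1$ has trace 1, and so equals $\psi\psi^T$. Hence $R_\alpha\to0$. Given $a>0$, a suitable $\bar\alpha$ therefore makes every $\epsilon\le\min\{1/2,e^{-ad}\}$ admissible.

**Remark 4.4.** In the middle regime, write $W=2\alpha/(1-\alpha)$ and $M_d=(Z_\alpha^d/\sqrt d)^{1/(1-\alpha)}$. By Theorem 3.3, accuracy $\delta$ is reached in dimension $O(M_d\delta^{-W})$. Since $d$ is of order $\log(1/\epsilon)$, Corollary 4.2(2) reads
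$$\mathcal H(\epsilon,\mathcal F)\asymp M_d^{\frac2{2+W}}\,\epsilon^{-\frac{2W}{2+W}}\log^{\frac W{2+W}}(1/\epsilon).$$
So the log-term of [15, Theorem 3.1] is really present here, for every $W>0$.

**Remark 4.5.** Assumption (2) cannot simply be dropped. For $\Psi=I$ and $\epsilon^2=dm^{-d}$ we have $D(\epsilon)=m^d\log2$. By Schütt's theorem [14], the entropy is only of order $m^d(\log d)/d$.

## 5. Tensor denoising

Suppose we observe $Y=f+\sigma\xi$, where $f\in\mathcal F$ and $\xi$ is standard Gaussian in $\mathbb R^{m^d}$. Rates for fixed $d$ and Vitali variation are given in [11]. Define
$$\epsilon_*^2:=\min_{0\le\alpha\le1}\big(\sigma^2w_\alpha d^\alpha Z_\alpha^d\big)^{1/(1+\alpha)}.$$
The value $\alpha=1$ gives the slow rate $\sigma\sqrt d$ of the Lasso. The value $\alpha=0$ gives the parametric rate $\sigma^2m^d$.

**Theorem 5.1.** *For all $d$ and $\sigma$ such that $\epsilon_*$ is admissible,*
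$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\asymp\epsilon_*^2 .$$
*This order is attained by least squares over $\mathcal F$.*

## 6. Conclusion

For normalized columns satisfying (2), the entropy of $\mathrm{absconv}(\Psi^{\otimes d})$ is determined, for all orders and all $\epsilon\le1/2$, by a one-parameter family of design problems for $\Psi$. The same holds for the local entropy and the minimax risk.

Our constants depend on $\Psi$. The results therefore complement those for fixed $d$ and do not cover infinite dictionaries. We also leave open the exact order for matrices with orthogonal columns, and the non-admissible scales in case (b).

## 7. Proofs for the results of Section 3

**Proof of Lemma 3.2.** Let
$$g_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(1-\alpha)}\ \text{ in case (a)},\qquad g_\alpha(x)=\frac{x^\alpha-1}\alpha\ \text{ in case (b)},$$
taking limits at $\alpha\in\{0,1\}$. In case (a) every $\Sigma(\nu)$ has trace 1. So in both cases the $\alpha$-optimal designs are the maximizers of $\operatorname{tr}g_\alpha(\Sigma(\nu))$.

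*Parts 1 and 2.* On $[0,1]$ the function $g_\alpha$ is increasing and strictly concave, with infinite slope at 0. Strict concavity gives uniqueness of $\Sigma_\alpha$. A singular matrix is improved by mixing in a little of the uniform design, so $\Sigma_\alpha$ is positive definite. The map $(\alpha,x)\mapsto g_\alpha(x)\in[-\infty,0]$ is continuous, so the unique maximizer is continuous in $\alpha$.

By concavity, a positive definite $\Sigma=\Sigma(\nu)$ is optimal if and only if
$$\psi_j^Tg_\alpha'(\Sigma)\psi_j\le\operatorname{tr}\Sigma g_\alpha'(\Sigma)\quad\text{for all }j.$$
Averaging over $\nu$ shows that equality then holds on the support of $\nu$. For $\alpha<1$ this is part 2, and for $\alpha=1$ part 2 is trivial. For $\Sigma=aI$ the condition says $ma\ge1$, that is, $a=1/m$. This completes part 1.

By compactness, uniformly in $\alpha\in[0,\bar\alpha]$,
$$\lambda_m\ge c,\qquad \min_l\pi_l\ge c,\qquad S_\alpha\ge c,\qquad \max_{j\ne j'}|\langle u_j,u_{j'}\rangle|\le1-c. \tag{4}$$
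If $\Psi$ is not isotropic, then also $\log(\lambda_1/\lambda_m)\ge c$.

*Part 3.* Let $\Gamma=(\sqrt{\nu_j\nu_{j'}}\langle\psi_j,\psi_{j'}\rangle)_{j,j'}$. The singular value decomposition of $\Psi\,\mathrm{diag}(\nu)^{1/2}$ shows that $\Gamma^\alpha/Z_\alpha$ has entries $\sqrt{\nu_j\nu_{j'}}\langle u_j,u_{j'}\rangle$ and non-zero eigenvalues $\pi_1,\dots,\pi_m$. By part 2 its diagonal is $\nu$.

The diagonal of a symmetric matrix is majorized by its spectrum, and $x\log x-x^2/2$ is convex on $[0,1]$. Therefore
$$-\sum_j\nu_j\log\nu_j-S_\alpha\ge\frac12\Big(\sum_l\pi_l^2-\sum_j\nu_j^2\Big)=\frac1{2Z_\alpha^2}\|\Gamma^\alpha-Z_\alpha\mathrm{diag}(\nu)\|_F^2 .$$
Both matrices on the right have spectrum in $[0,1]$. There $x\mapsto x^{1/\alpha}$ has Lipschitz constant $1/\alpha$, and the same constant applies to symmetric matrices in Frobenius norm. Hence
$$\|\Gamma^\alpha-Z_\alpha\mathrm{diag}(\nu)\|_F\ge\alpha\|\Gamma-(Z_\alpha\mathrm{diag}(\nu))^{1/\alpha}\|_F\ge\alpha\max_{j\ne j'}|\Gamma_{jj'}|.$$
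Since $\lambda_m\le1-\max_j\nu_j$, two of the weights are at least $\lambda_m/r$. By (2) and (4), the last maximum is at least $c$. As $Z_\alpha\le m$, part 3 follows.

*Part 4.* We have $\log Z_\beta\ge\log\operatorname{tr}\Sigma_\alpha^\beta$. At $\beta=\alpha$ the right side has value $\log Z_\alpha$ and derivative $-R_\alpha$. Its second derivative is the variance of $\log\lambda_l$ under weights proportional to $\lambda_l^\beta$. This variance is 0 in the isotropic case and lies in $[c,C]$ otherwise. ∎

From now on $\mathbf k$ ranges over $[1:m]^d$. The definitions give
$$\langle x_{\mathbf j},e_{\mathbf k}\rangle=\big(Z_\alpha^d\lambda_{\mathbf k}^{1-\alpha}\big)^{1/2}\langle u_{\mathbf j},e_{\mathbf k}\rangle,\qquad \sum_{\mathbf j}\nu_{\mathbf j}u_{\mathbf j}u_{\mathbf j}^T=\sum_{\mathbf k}\pi_{\mathbf k}e_{\mathbf k}e_{\mathbf k}^T. \tag{5}$$
A set of indices $\mathbf k$ is *symmetric* if it is invariant under permutations of the $d$ entries. The next lemma shows that, outside a small set of indices, the weight of every column is spread over the spectrum.

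**Lemma 7.1.** *For each $\alpha\in[0,\bar\alpha]$ there is a symmetric set $\mathcal T$ with $\sum_{\mathbf k\notin\mathcal T}\pi_{\mathbf k}\le e^{-2c_0d}$ such that, for every $\mathbf j$ and every interval $T$ of length $\ell$,*
$$\sum_{\mathbf k\in\mathcal T:\ \log\lambda_{\mathbf k}\in T}\langle u_{\mathbf j},e_{\mathbf k}\rangle^2\le\min\Big\{1,\ C\frac{1+\ell}{1+s}\Big\}.$$
*The same bound holds with $\pi_{\mathbf k}$ in place of $\langle u_{\mathbf j},e_{\mathbf k}\rangle^2$.*

**Proof.** The last statement follows by averaging over $\mathbf j$, using (5). The bound 1 holds because $\|u_{\mathbf j}\|\le1$. In the isotropic case take $\mathcal T=[1:m]^d$.

Otherwise, two consecutive values of $\log\lambda_l$ differ by more than some constant $g>0$. Split $[1:m]$ at this gap into $E_+$ and $E_-$. Let $Q_j(l):=\langle u_j,e_l\rangle^2/\|u_j\|^2$. Choose a constant $\eta>0$ with
$$4\eta\le\min_l\pi_l,\qquad 2\sqrt{m\eta}<\min_{j,j'}|\langle\psi_j,\psi_{j'}\rangle|.$$
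If $Q_j(E_\pm)<\eta$, then the component of $\psi_j$ on $E_\pm$ has squared length at most $m\eta$. Thus $Q_j(E_+)<\eta$ and $Q_{j'}(E_-)<\eta$ together would give $|\langle\psi_j,\psi_{j'}\rangle|\le2\sqrt{m\eta}$, which is impossible. So one of the two sets, say $E$, satisfies $Q_j(E^c)\ge\eta$ for all $j$. Call $j$ *mixed* if also $Q_j(E)\ge\eta$.

Let $\mathcal T$ consist of the $\mathbf k$ with at least $3\eta d$ entries in $E$. Hoeffding's inequality gives the first claim, with $c_0=\eta^2$.

We have $\langle u_{\mathbf j},e_{\mathbf k}\rangle^2\le Q_{\mathbf j}(\mathbf k):=\prod_iQ_{j_i}(k_i)$. If fewer than $\eta d$ entries of $\mathbf j$ are mixed, the expected number of entries in $E$ under $Q_{\mathbf j}$ is at most $2\eta d$. Then $Q_{\mathbf j}(\mathcal T)\le e^{-2\eta^2d}$, again by Hoeffding. If at least $\eta d$ entries are mixed, the Kolmogorov–Rogozin inequality shows that $\sum_i\log\lambda_{k_i}$ falls in any interval of length $g$ with probability at most $C/\sqrt d$. ∎

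**Proof of Theorem 3.3.** Let $\mathcal V$ be spanned by the $e_{\mathbf k}$ with $\mathbf k$ in
$$\mathcal K:=\{\mathbf k\in\mathcal T:\lambda_{\mathbf k}>\tau\}\cup\{\mathbf k\notin\mathcal T:\lambda_{\mathbf k}>\tau e^{-c_0d}\}.$$
Then $\dim\mathcal V=Z_\alpha^d\sum_{\mathbf k\in\mathcal K}\pi_{\mathbf k}\lambda_{\mathbf k}^{-\alpha}$. Divide the range of $\log(\lambda_{\mathbf k}/\tau)$ into unit intervals. Lemma 7.1 gives
$$\dim\mathcal V\le Z_\alpha^d\tau^{-\alpha}\Big(\min\Big\{1,\frac C{1+s}\sum_{i\ge0}e^{-\alpha i}\Big\}+e^{-c_0d}\Big).$$
In the same way, by (5),
$$\|x_{\mathbf j}^{\mathcal V^\perp}\|^2\le Z_\alpha^d\tau^{1-\alpha}\Big(\min\Big\{1,\frac C{1+s}\sum_{i\ge0}e^{-(1-\alpha)i}\Big\}+e^{-(1-\alpha)c_0d}\Big).$$
The two brackets are at most $C/(1+\alpha s)$ and $C/(1+(1-\alpha)s)$, respectively. ∎

## 8. Proof of Theorem 4.1

### 8.1. The upper bounds

Let $\alpha\in(0,\bar\alpha]$ and let $\epsilon>0$ be arbitrary. Given $\mathcal V$, cover the projection on $\mathcal V$ of an $\epsilon$-ball by $17^{\dim\mathcal V}$ balls of radius $\epsilon/8$. Cover the projection of $\mathcal F$ on $\mathcal V^\perp$ at the same radius by Maurey's lemma. Together with Theorem 3.3 for $\tau=\epsilon^2/d$, this gives
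$$\mathcal H^{\rm loc}(\epsilon,\mathcal F)\le CA(\epsilon)\le C'G_\alpha(\epsilon). \tag{6}$$
By (3),
$$\mathcal H(\epsilon,\mathcal F)\le C\sum_{i\ge1}G_\alpha(4^i\epsilon)\le C'G_\alpha(\epsilon)/\alpha. \tag{7}$$

Next let $\mathbf\Sigma=\Sigma(\nu)^{\otimes d}$ for any design $\nu$. The matrix $\mathbf\Sigma(\mathbf\Sigma+\tau I)^{-1}$ is dominated by both $I$ and $\mathbf\Sigma/\tau$. Its trace is therefore at most $\dim\mathcal V+\delta^2(\mathcal V,X)/\tau$, for every $\mathcal V$. By Theorem 3.3,
$$\log\det\Big(I+\frac d{\epsilon^2}\mathbf\Sigma\Big)=\int_{\epsilon^2/d}^\infty\operatorname{tr}\big[\mathbf\Sigma(\mathbf\Sigma+\tau I)^{-1}\big]\frac{\mathrm d\tau}\tau\le CG_\alpha(\epsilon)/\alpha.$$

In case (b) it remains to consider $\alpha>\bar\alpha$. For admissible $\epsilon$, Lemma 3.2(4) and $w_\alpha\ge cw_{\bar\alpha}$ give $G_\alpha(\epsilon)\ge cG_{\bar\alpha}(\epsilon)$. So all upper bounds extend to $\alpha\in(0,1]$.

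### 8.2. Two lemmas

The first lemma says that projecting on a symmetric set of indices leaves the columns almost pairwise incoherent.

**Lemma 8.1.** *Let $d\ge2$, let $\mathcal W$ be symmetric, and let $\Pi$ be the projection on $\mathrm{span}\{e_{\mathbf k}:\mathbf k\in\mathcal W\}$. Then, for every $\mathbf j$,*
$$\#\{\mathbf j':|\langle\Pi u_{\mathbf j},\Pi u_{\mathbf j'}\rangle|>d^{-2}\}\le\exp(C\log^2d).$$

**Proof.** Let $z\in\mathbb C^m$ with $\|z\|\le1$. By (4), there is a constant $\vartheta<1$ such that, for $j\ne j'$,
$$|\langle z,u_j\rangle|^2+|\langle z,u_{j'}\rangle|^2\le1+|\langle u_j,u_{j'}\rangle|\le2\vartheta.$$
So at most one $j$ has $|\langle z,u_j\rangle|^2>\vartheta$. For $q=\lceil\log(rd)/\log(1/\vartheta)\rceil$ we get $\sum_j|\langle z,u_j\rangle|^{2q}\le1+1/d$. Consequently, if $\mathbf z$ is a tensor product of $d$ such vectors, then $(\langle\mathbf z,u_{\mathbf j'}\rangle)_{\mathbf j'}$ has $\ell_{2q}$-norm at most 2.

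The *type* $a\in\mathbb N_0^m$ of $\mathbf k$ records how often each value occurs in $\mathbf k$. The set $\mathcal W$ is a union of at most $(d+1)^m$ type classes. Define the unitary matrix $U_\phi$ by $U_\phi e_l=e^{\mathrm i\phi_l}e_l$. The projection on the class of type $a$ is
$$(2\pi)^{-m}\int_{[0,2\pi]^m}e^{-\mathrm i\langle a,\phi\rangle}U_\phi^{\otimes d}\,\mathrm d\phi .$$
Each $U_\phi^{\otimes d}u_{\mathbf j}$ is a tensor product as above. By the triangle inequality, $(\langle\Pi u_{\mathbf j},u_{\mathbf j'}\rangle)_{\mathbf j'}$ has $\ell_{2q}$-norm at most $2(d+1)^m$. Hence at most $(2d^2(d+1)^m)^{2q}$ of its entries exceed $d^{-2}$ in absolute value. ∎

The second lemma is a converse to Maurey's lemma. It rests on an average of $\cosh$ of the correlations. That quantity is also central in [3], where it bounds the variance of a soft maximum.

**Lemma 8.2.** *Let $y$ be a random vector with finite support $\mathcal Y$. Suppose that, for some $\kappa\in(0,1]$, $n>0$ and $t\ge32/\kappa$,*
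$$\kappa\le\|y\|^2\le1,\qquad \mathbb Eyy^T\preceq I/n,\qquad \max_{v\in\mathcal Y}\mathbb P(|\langle v,y\rangle|>1/t)\le e^{-t}/n.$$
*Put $\theta:=\sqrt\kappa/32$. Then for all $J,K\in\mathbb N$ with $Kt\le\kappa n/32$,*
$$\mathcal H\big(\theta^J/\sqrt K,\ \mathrm{absconv}(\mathcal Y)\big)\ge\kappa JKt/16 .$$

**Proof.** Let $V=\sum_{i=1}^K\zeta_iy_i$, with independent copies $y_i$ of $y$ and independent uniform signs $\zeta_i$. Put $\Phi(z):=\mathbb E\cosh(t\langle z,y\rangle)$, so that $\mathbb Ee^{t\langle z,V\rangle}=\Phi(z)^K$.

Since $\cosh x\le1+x^2$ for $|x|\le1$, every $v\in\mathcal Y$ satisfies $\Phi(v)\le1+t^2/n+1/n$. By Fubini's theorem,
$$\mathbb E\Phi(V)=\mathbb E\big[\Phi(y)^K\big]\le e^{2Kt^2/n}\le e^{\kappa t/16}.$$
The variable $\|V\|^2-\sum_i\|y_i\|^2$ has mean zero and variance at most $2K^2/n$. Also $n\ge1024/\kappa^2$. By the inequalities of Markov and Chebyshev, $V$ lies with probability at least $1/2$ in
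$$\mathcal A:=\{z\in\operatorname{supp}V:\ \kappa K/2\le\|z\|^2\le2K,\ \Phi(z)\le4e^{\kappa t/16}\}.$$

Let $z\in\mathcal A$ and $\rho:=\sqrt{\kappa K/8}$. If $\|V-z\|\le\rho$, then $\langle z,V\rangle\ge\|z\|^2/2\ge\kappa K/4$. Since $\log4\le\kappa t/16$,
$$\mathbb P(\|V-z\|\le\rho)\le e^{-\kappa Kt/4}\Phi(z)^K\le e^{-\kappa Kt/8}.$$
A maximal $\rho$-separated subset $\mathcal P$ of $\mathcal A$ therefore has at least $\frac12e^{\kappa Kt/8}\ge e^{\kappa Kt/16}$ elements.

The points $(2K)^{-1}\sum_{i=0}^{J-1}\theta^iz_i$ with $z_i\in\mathcal P$ lie in $\mathrm{absconv}(\mathcal Y)$. If two sequences first differ at position $i$, the corresponding points are at distance at least
$$\frac{\theta^i}{2K}\big(\rho-4\theta\sqrt{2K}\big)=\frac{2\sqrt2\,\theta^{i+1}}{\sqrt K}>\frac{2\theta^J}{\sqrt K}.$$
There are $|\mathcal P|^J$ such points. ∎

### 8.3. The lower bounds

We show that for every admissible $\epsilon$ there is an $\alpha\in(0,\bar\alpha]$ with
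$$\min\{\mathcal H(\epsilon,\mathcal F),D(\epsilon)\}\ge c\,G_\alpha(\epsilon)/\alpha. \tag{8}$$
Because $X$ has a unit column, the left side is at least $\log(1/\epsilon)$. For bounded $d$, the choice $\alpha=\bar\alpha\log2/\log(1/\epsilon)$ then proves (8). We may thus assume that $d$ exceeds a large constant.

**Step 1: a spectral window.** Fix $\alpha\in(0,\bar\alpha]$. Let $\Delta_{\mathbf k}:=\log\lambda_{\mathbf k}+dR_\alpha$, so that $\pi_{\mathbf k}=e^{\alpha\Delta_{\mathbf k}-dS_\alpha}$. For a constant $L\ge1$, define the symmetric set
$$\mathcal W:=\{\mathbf k\in\mathcal T:\ \alpha\Delta_{\mathbf k}\le L,\ (1-\alpha)\Delta_{\mathbf k}\ge-L\},$$
and let $\Pi$ be the corresponding projection. We claim that, for suitable constants $L$, $C_1\ge1$ and $\kappa$,
$$\max_{\mathbf j}\|\Pi u_{\mathbf j}\|^2\le C_1w_\alpha,\qquad \sum_{\mathbf k\in\mathcal W}\pi_{\mathbf k}\ge3\kappa C_1w_\alpha. \tag{9}$$

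The first bound is Lemma 7.1 with $\ell=L/(\alpha(1-\alpha))$. The second is trivial for isotropic $\Psi$. Otherwise, under $(\pi_{\mathbf k})$ the variable $\Delta_{\mathbf k}$ is a sum of $d$ centred, bounded, i.i.d. variables with variance in $[c,C]$. The permitted range of $\Delta_{\mathbf k}$ contains an interval with endpoint 0 and length $\ell'=L/\min\{\alpha,1-\alpha\}$. By the Berry–Esseen theorem, this interval has probability at least
$$c\min\{1,\ell'/\sqrt d\}-C/\sqrt d.$$
For $L$ and $d$ large, this is at least $c'w_\alpha$. Intersecting with $\mathcal T$ costs only $e^{-2c_0d}$. This proves (9).

Now put
$$\theta:=\frac{\sqrt\kappa}{32},\qquad B:=2L+2+\log\frac1{\gamma\theta^2},$$
$$\epsilon_\alpha^2:=d\,e^{-dR_\alpha-B/\alpha},\qquad n:=\kappa e^{-L}w_\alpha e^{dS_\alpha}.$$
Then $G_\alpha(\epsilon_\alpha)=e^Bw_\alpha e^{dS_\alpha}\asymp n$. Steps 2–4 show that $D(\epsilon_\alpha)$ and $\mathcal H(\epsilon_\alpha,\mathcal F)$ are at least $cn/\alpha$, which is (8) at $\epsilon=\epsilon_\alpha$.

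**Step 2: the determinant.** Using an $\alpha$-optimal design,
$$D(\epsilon_\alpha)\ge e^{dS_\alpha}\sum_{\mathbf k\in\mathcal W}\pi_{\mathbf k}\,e^{-\alpha\Delta_{\mathbf k}}\log\big(1+e^{\Delta_{\mathbf k}+B/\alpha}\big).$$
If $\alpha\le1/2$, then $|\Delta_{\mathbf k}|\le L/\alpha$ on $\mathcal W$, so the factor multiplying $\pi_{\mathbf k}$ is at least $e^{-L}/\alpha$. If $\alpha>1/2$, then $\Delta_{\mathbf k}\le2L$, and the factor is at least $ce^{(1-\alpha)\Delta_{\mathbf k}}\ge ce^{-L}$. By (9), $D(\epsilon_\alpha)\ge cn/\alpha$.

**Step 3: the entropy for $\alpha<1/\log d$.** For every $v$ we have $\max_{\mathbf j}\langle v,x_{\mathbf j}\rangle^2\ge v^T\Sigma_\alpha^{\otimes d}v$. So $\mathcal F$ contains the ellipsoid with semi-axes $\sqrt{\lambda_{\mathbf k}}$.

On $\mathcal W$ we have $\log(\lambda_{\mathbf k}/\epsilon_\alpha^2)=\Delta_{\mathbf k}+B/\alpha-\log d\ge1/\alpha$. Also $\pi_{\mathbf k}\le e^{L-dS_\alpha}$ there, so (9) gives $|\mathcal W|\ge n$. Comparing volumes in the range of $\Pi$ yields $\mathcal H(\epsilon_\alpha,\mathcal F)\ge n/(2\alpha)$.

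**Step 4: the entropy for $\alpha\ge1/\log d$.** Let $\nu$ be $\alpha$-optimal, and put
$$t:=\gamma\alpha^2d,\qquad y_{\mathbf j}:=\frac{\Pi u_{\mathbf j}}{\sqrt{C_1w_\alpha}},\qquad \mathcal G:=\{\mathbf j:\ \|y_{\mathbf j}\|^2\ge\kappa,\ \nu_{\mathbf j}\le e^{-dS_\alpha-2t}\}.$$
Draw $\mathbf j$ from $\nu^{\otimes d}$. By (9), $\|y_{\mathbf j}\|\le1$ and $\mathbb E\|y_{\mathbf j}\|^2\ge3\kappa$. So the first condition defining $\mathcal G$ holds with probability at least $2\kappa$.

By Lemma 3.2(3), $-\log\nu_{\mathbf j}$ has mean at least $dS_\alpha+3t$, and its variance is at most $Cd$. So the second condition fails with probability at most $Cd/t^2\le C'(\log d)^4/d$. Thus $\mathbb P(\mathcal G)\ge\kappa$.

Let $y$ be $y_{\mathbf j}$ conditioned on $\mathcal G$. By (5),
$$\mathbb Eyy^T\preceq\frac{e^{L-dS_\alpha}}{\kappa C_1w_\alpha}I\preceq\frac In .$$
We have $C_1w_\alpha/t\ge d^{-2}$ and $t\ge\gamma d/\log^2d$. So Lemma 8.1 gives, for each value $v$ of $y$,
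$$\mathbb P(|\langle v,y\rangle|>1/t)\le\kappa^{-1}e^{C\log^2d}\,e^{-dS_\alpha-2t}\le e^{-t}/n .$$
Hence Lemma 8.2 applies to $y$.

To return to $\mathcal F$, use (5) and the definition of $\mathcal W$. For every $\beta$,
$$\|X\beta\|^2\ge Z_\alpha^de^{-(1-\alpha)dR_\alpha-L}\Big\|\sum_{\mathbf j}\beta_{\mathbf j}\Pi u_{\mathbf j}\Big\|^2\ge ne^{-dR_\alpha}\Big\|\sum_{\mathbf j}\beta_{\mathbf j}y_{\mathbf j}\Big\|^2 .$$
We conclude that, for $J\ge1$ and $1\le K\le K_0:=\lfloor\kappa n/(32t)\rfloor$,
$$\mathcal H\Big(\theta^J\sqrt{ne^{-dR_\alpha}/K},\ \mathcal F\Big)\ge\kappa JKt/16. \tag{10}$$

By (4), $n$ grows exponentially in $d$, so $K_0\asymp n/t$. Take $K=K_0$ and $J=\lfloor1/\alpha\rfloor$. The squared radius in (10) is then at least
$$\gamma\alpha^2\theta^{2/\alpha}\,d\,e^{-dR_\alpha}\ge\epsilon_\alpha^2,$$
because $\gamma\ge\gamma^{1/\alpha}$ and $\alpha\ge e^{-1/\alpha}$. Hence $\mathcal H(\epsilon_\alpha,\mathcal F)\ge cn/\alpha$.

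**Step 5: all admissible scales.** The function $\alpha\mapsto\epsilon_\alpha$ is continuous and tends to 0 as $\alpha\downarrow0$. So (8) holds for all $\epsilon\le\epsilon_{\bar\alpha}$. In case (b) this includes every admissible $\epsilon$, since $d$ is large.

In case (a) there remains the range $\epsilon_1<\epsilon\le1/2$. Here we take $\alpha=1$, for which $G_1(\epsilon)=d/\epsilon^2$. The function $\epsilon^2D(\epsilon)$ is non-decreasing, so Step 2 gives $D(\epsilon)\ge cd/\epsilon^2$.

For the entropy, note that $c_1:=\theta\sqrt{ne^{-dR_1}}=\theta\sqrt{\kappa e^{-L}}$ is a constant and that $K_0\asymp\epsilon_1^{-2}$. If $\epsilon\le c_1$, apply (10) with $J=1$ and $K=\min\{K_0,\lfloor c_1^2/\epsilon^2\rfloor\}$. This gives $\mathcal H(\epsilon,\mathcal F)\ge cd/\epsilon^2$.

If $c_1<\epsilon\le1/2$, the Gilbert–Varshamov bound provides $e^{cd}$ indices $\mathbf j\in\{1,2\}^d$ that differ pairwise in at least $d/4$ places. The corresponding unit columns have inner products below $1/2$, so their distances exceed 1. Thus $\mathcal H(\epsilon,\mathcal F)\ge cd$. This completes the proof of (8).

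**Step 6: the local entropy.** Take $\alpha$ as in (8). By (7), $\mathcal H(4^J\epsilon,\mathcal F)\le\mathcal H(\epsilon,\mathcal F)/2$ for $J=\lceil C/\alpha\rceil$ with $C$ large. By (3) and monotonicity,
$$\tfrac12\mathcal H(\epsilon,\mathcal F)\le\sum_{i=1}^J\mathcal H^{\rm loc}(4^i\epsilon,\mathcal F)\le J\,\mathcal H^{\rm loc}(\epsilon,\mathcal F).$$
So $\mathcal H^{\rm loc}(\epsilon,\mathcal F)\ge cG_\alpha(\epsilon)$. Together with (6), this finishes the proof. ∎

## 9. Proofs of Corollary 4.2 and Theorem 5.1

**Proof of Corollary 4.2.** Put $\ell_\alpha:=\log(de^{-dR_\alpha}/\epsilon^2)$. By Lemma 3.2(4),
$$G_\beta(\epsilon)\ge w_\beta\,Z_\alpha^d(d/\epsilon^2)^\alpha\exp\big((\beta-\alpha)\ell_\alpha+cd(\beta-\alpha)^2\big). \tag{11}$$
We use this to evaluate $\inf_\beta G_\beta(\epsilon)/\beta$.

1. Here $\ell_1\le0$. The choice $\beta=1$ gives the upper bound. The lower bound is (11) with $\alpha=1$, since $w_\beta e^{cd(1-\beta)^2}\ge c'$.

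2. Here $\ell_\alpha=\log d$. The choice $\beta=\alpha$ gives the upper bound. For the lower bound, the exponent in (11) is at least $-(\log d)^2/(4cd)\ge-C$, and $w_\beta/\beta\ge1/(2\sqrt d)$.

3. Here $\ell_0\ge0$. By (11) with $\alpha=0$,
$$G_\beta(\epsilon)/\beta\ge cm^d(1+\beta\ell_0)(1+\beta\sqrt d)/\beta\ge cm^d(\ell_0+\sqrt d).$$
Conversely, for $\beta\le\bar\alpha$, Taylor's formula and (4) give
$$\log Z_\beta\le\log m+\frac\beta m\log\det\Sigma_\beta+C\beta^2\le\log m-\beta R_0+C\beta^2 .$$
Now take $\beta=\bar\alpha/(\ell_0+\sqrt d)$. ∎

**Proof of Theorem 5.1.** By the definition of $\epsilon_*$ we have $\inf_\alpha G_\alpha(\epsilon_*)=\epsilon_*^2/\sigma^2$. Theorem 4.1 therefore gives
$$A(\epsilon_*)\asymp\mathcal H^{\rm loc}(\epsilon_*,\mathcal F)\asymp\epsilon_*^2/\sigma^2 .$$

For the upper bound we use the projection argument of [11]. Let $\mathcal V$ attain $A(\epsilon_*)$. The least squares estimator satisfies
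$$\|\hat f-f\|^2\le2\sigma\langle\xi,\hat f-f\rangle\le2\sigma\|\xi^{\mathcal V}\|\,\|\hat f-f\|+4\sigma\max_{\mathbf j}|\langle\xi,x_{\mathbf j}^{\mathcal V^\perp}\rangle|.$$
Hence
$$\mathbb E\|\hat f-f\|^2\le4\sigma^2\dim\mathcal V+8\sigma\,\delta(\mathcal V,X)\sqrt{2\log(2r^d)}\le C\epsilon_*^2 .$$

For the lower bound, some ball of radius $\epsilon_*$ centred in $\mathcal F$ contains $N\ge\exp\mathcal H^{\rm loc}(\epsilon_*,\mathcal F)$ points of $\mathcal F$ at mutual distances at least $\epsilon_*/4$. Here $N\ge4$, because $\mathcal F$ contains a segment of length 2.

Shrink these points towards the centre by a factor $a\in(0,1]$. The Kullback–Leibler divergences between the resulting distributions of $Y$ are at most $2a^2\epsilon_*^2/\sigma^2$. For a small constant $a$, this is at most $(\log N)/4$. By Fano's inequality, every test between these points has average error probability at least $1/4$. The minimax risk is therefore at least $(a\epsilon_*/8)^2/4$. ∎

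## References

[1] G. Aubrun and A. Müller-Hermes. Limit formulas for norms of tensor power operators. arXiv:2410.23063, 2024.

[2] G. Aubrun and S. J. Szarek. Tensor products of convex sets and the volume of separable states on $N$ qudits. *Phys. Rev. A* 73, 2006.

[3] D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

[4] R. Blei, F. Gao and W. V. Li. Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* 135, 2007.

[5] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier* 35, 1985.

[6] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.

[7] M. Hayashi. Exponents of quantum fixed-length pure-state source coding. *Phys. Rev. A* 66, 2002.

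[8] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* 2, 1974.

[9] D. Krieg. Tensor power sequences and the approximation of tensor product operators. *J. Complexity* 44, 2018.

[10] Yu. Malykhin and V. Temlyakov. A remark on the entropy numbers of mixed smoothness classes. arXiv:2611.19907, 2026.

[11] F. Ortelli and S. van de Geer. Tensor denoising with trend filtering. *Math. Stat. Learn.* 4, 2021.

[12] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[13] B. Schumacher. Quantum coding. *Phys. Rev. A* 51, 1995.

[14] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.

[15] S. van de Geer. Entropy bounds for the absolute convex hull of tensors. arXiv preprint, February 2024.

[16] N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998, 2026.

[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
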